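\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{times}

\DeclareMathOperator*{\Exp}{\mathbf{E}}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tail}{\overline{\Phi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Optimal Gaussian Upper Bounds \\ on the \\ Expected Maximum of Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the expected maximum of $d$ independent symmetric random walks of length $n$, divided by $\sqrt n$, increases with $n$. It therefore never exceeds the expected maximum of $d$ independent standard Gaussians. For walks with unequal step sizes, this comparison fails for $2\le d\le 6$, holds for all $d\ge1000$, and holds for every $d$ up to the optimal factor $\sqrt{\pi/3}$.
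\end{abstract}

\section{Introduction}

Let $M_d(S)$ denote the expected maximum of $d$ independent copies of a random variable $S$. Let $X\sim N(0,1)$ and $\gamma_d=M_d(X)$. Let $Z^{(n)}=Y_1+\dots+Y_n$, where the $Y_t$ are independent uniform signs. Both $\gamma_d$ and $M_d(Z^{(n)})/\sqrt n$ are at most $\sqrt{2\ln d}$, and \citet{OP} gave non-asymptotic lower bounds on the two by parallel arguments. The central limit theorem and uniform integrability connect them in the limit,
\begin{equation}
\label{eq:clt}
\lim_{n\to\infty} \frac{M_d(Z^{(n)})}{\sqrt n}=\gamma_d \; .
\end{equation}
We ask how they compare before the limit. Can random walks have a larger expected maximum than Gaussians of the same variance? The classical comparison of signs with Gaussians \citep[Chapter~4]{LT} allows an excess by the factor $\sqrt{\pi/2}\approx1.25$.

In Section~\ref{sec:equal} we prove that the convergence in \eqref{eq:clt} is monotone, and that
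\begin{equation}
\label{eq:equal}
M_d(Z^{(n)})\le \frac{\Gamma(n+\frac12)}{\Gamma(n)}\,\gamma_d<\sqrt n\,\gamma_d \qquad\text{for any $n\ge1$ and any $d\ge2$} \; .
\end{equation}
The first inequality is an equality for $d=2,3$, and it is asymptotically exact for each $d$. The increments in $n$ of the expected maximum were studied by \citet{PLP}, whose growth law is exact for Gaussian steps and asymptotic for other steps. \citet{Chang} studied the best constants in a lower bound on the maximum of absolute values.

The answer changes for a walk with unequal steps, $S=\sum_{t=1}^n a_tY_t$ with $\sum_t a_t^2=1$. In Section~\ref{sec:unequal} we show that $M_d(S)$ can exceed $\gamma_d$ whenever $2\le d\le6$. However, for all step sizes,
\begin{align}
M_d(S)&\le\gamma_d &&\text{for any $d\ge1000$} \; , \label{eq:large}\\
M_d(S)&\le\sqrt{\pi/3}\;\gamma_d &&\text{for any $d\ge2$} \; , \label{eq:universal}
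\end{align}
and neither constant can be lowered. We conjecture that \eqref{eq:large} holds for all $d\ge7$. We have not proved it for $7\le d\le999$.

The closest earlier comparisons concern a single copy of $S$. \citet{Eaton70,Eaton74} proved a moment comparison that includes
\begin{equation}
\label{eq:eaton}
\Exp[(S-u)_+^3]\le\Exp[(X-u)_+^3]\qquad\text{for any $u\ge0$} \; .
\end{equation}
\citet{BD} found the best constant, about $3.18$, in $\Pr[S\ge x]\le c\Pr[X\ge x]$, and \citet{Pinelis} obtained the factor $1+O(1/x)$. Tail comparisons necessarily lose a factor, so integrating them gives neither \eqref{eq:equal} nor \eqref{eq:large}.

Section~\ref{sec:experts} draws the consequences for learning with expert advice.

\section{Random Walks with Equal Steps}
\label{sec:equal}

The effect of one more step on $M_d(Z^{(n)})$ is a sum with one term for each atom of $Z^{(n)}$. After normalization some of these terms are negative, so we bound them by differences of a potential. We begin with a family of polynomials. Throughout the section, $c_s=1-2^{2-s}$.

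\begin{lemma}[Auxiliary Polynomials]
\label{lem:poly}
For any integer $s\ge3$ and any $r\in[0,\frac12]$,
$$
G_s(r):=4+2r-2^{2-s}-4(1+r/2)^s+(1+r)^s\ \ge\ \max\{0,\ c_s-(s-2)r\} \; .
$$
\end{lemma}

\begin{proof}
The binomial theorem gives
\begin{equation}
\label{eq:G}
G_s(r)=c_s-(s-2)r+\sum_{i=3}^s\binom si c_i r^i \; .
\end{equation}
Hence $G_s$ is convex and at least $c_s-(s-2)r$. It remains to show $G_s\ge0$. We have $G_3\ge\frac12-r$, and $G_4$ decreases on $[0,\frac12]$ to $\frac3{64}$.

Let $s\ge5$. For $r\le1/s$ we have $G_s\ge2/s-2^{2-s}\ge0$. For $1/s\le r\le2/s$, apply the AM--GM inequality to $4+2r-2^{2-s}$ and $(1+r)^s$. It reduces the claim to
$$
1+\frac r2-2^{-s}\ge\left(1+\frac{r^2}{4(1+r)}\right)^s .
$$
The right side is convex, so we only check the endpoints. There it is at most $e^{1/(4s+4)}\le1+\frac1{4s}$ and $e^{1/(s+2)}\le1+\frac1{s+1}$, respectively. Both bounds suffice because $2^s\ge s(s+1)\ge4s$. Finally, the terms $i\le4$ of \eqref{eq:G} give $G_s'(2/s)\ge(s-2)(s^2-5s+3)/s^2>0$. So $G_s$ increases for $r\ge2/s$.
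\end{proof}

For a polynomial $g$, and with $a=b+x+y$, define
\begin{align*}
T(b,x,y)&=g(a)+3g(b)-4g\left(\frac{a+b}2\right)+\frac{2x}{x+y}\,(g(a)-g(b)) \; ,\\
H(v,x)&=4g(v+x/2)-g(v+x)-3g(v) \; .
\end{align*}
The first expression will be the contribution of an atom, and the positive part of the second will be the potential.

\begin{lemma}[Bound on the Contribution of an Atom]
\label{lem:atom}
Let $g(v)=v^j$ with $j\ge4$ even. If $b\ge0$, $y>0$ and $0\le x\le y$, then
$$
T(b,x,y)\ge H(a,x)_+-H(b,y)_+ \; .
$$
\end{lemma}

\begin{proof}
By homogeneity assume $y=1$. Put $p=1+x$, $r=x/p$ and $E_s=p^sG_s(r)-c_s$. Write $g(v)=\sum_s w_s(v-b)^s$, where $w_s=\binom js b^{j-s}\ge0$. Since $T$ and $H$ are linear in $g$ and vanish on constants,
$$
T=\sum_{s\ge1}w_sp^s(c_s+2r),\qquad H(b,1)=-\sum_{s\ge1}w_sc_s,\qquad T-H(a,x)=\sum_{s\ge1}w_s(E_s+c_s) \; .
$$
Here $c_1=-1$ and $c_2=E_1=E_2=0$. Adding the first two sums term by term shows $T+H(b,1)\ge0$, which settles the case $H(a,x)\le0$. Otherwise it suffices to prove $T+H(b,1)\ge H(a,x)$ or $T\ge H(a,x)$, that is,
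$$
\text{(a)}\quad\sum_{s\ge3}w_sE_s\ge0\qquad\text{or}\qquad\text{(b)}\quad\sum_{s\ge3}w_s(E_s+c_s)\ge w_1 \; .
$$
For $s\ge3$, Lemma~\ref{lem:poly} gives $E_s+c_s\ge0$ and $E_s\ge-\min\{1,(s-2)x\}$. From \eqref{eq:G},
$$
E_3=\frac x2(1-x),\qquad E_4=\frac x2(1-x^2)(2-3x),\qquad E_5=\frac x8(11-26x-34x^2+49x^3+60x^4) \; .
$$
Let $\nu=2.3$ if $x\le0.9$, and $\nu=2$ otherwise. Let $\omega_s=6\nu^{s-3}/s!$. We claim that
\begin{equation}
\label{eq:partial}
\sum_{s=3}^N\omega_sE_s\ge0\qquad\text{for every $N\ge3$} \; .
\end{equation}
For $N=3$ this is clear. For $N=4$ the sum is $E_3\,[1+\frac\nu4(1+x)(2-3x)]\ge0$. For $N\ge5$, note that $\sum_{s\ge6}\omega_s<0.15$ and $\sum_{s\ge6}(s-2)\omega_s<0.7$. So it is enough to show
$$
Q:=E_3+\omega_4E_4+\omega_5E_5\ge\min\{0.15,\ 0.7x\} \; .
$$
If $x>0.9$, then $Q\ge E_5/5>0.7$. If $x\le0.9$, then $Q\ge x\Pi(x)$ with
$$
\Pi(x)=1.438-2.223x-1.7x^2+2.48x^3+1.98x^4 \; .
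$$
On $[0,\frac14]$ the first three terms give $\Pi>0.7$. On $[\frac14,1]$ the function $\Pi$ is convex. Its tangent at $0.5$ gives $x\Pi(x)\ge x(0.87-1.073x)\ge0.15$ on $[0.25,0.55]$. Its tangent at $0.6$ gives $x\Pi(x)\ge0.278x\ge0.15$ for $x\ge0.55$. This proves \eqref{eq:partial}.

Suppose $j-3\le\nu b$. For $3\le s\le j$ we have $w_{s+1}/w_s=\frac{j-s}{(s+1)b}\le\omega_{s+1}/\omega_s$. Thus $w_s/\omega_s$ is non-increasing, and (a) follows from \eqref{eq:partial} by Abel summation.

Suppose $j-3>\nu b$. We prove (b), whose summands are non-negative. If $j=4$, then $b<\frac12$ and $w_3(E_3+c_3)\ge2b\ge4b^3=w_1$. If $j\ge6$, then $(j-1)(j-4)\ge(j-3)^2$, and hence $w_s\ge w_1\nu^{s-1}/s!$ for $s=3,4,5$. The left side of (b) is therefore at least
$$
w_1\cdot\frac{\nu^2}6\left(Q+\frac12+\frac34\omega_4+\frac78\omega_5\right) .
$$
The factor after $w_1$ exceeds $1$ both when $\nu=2.3$, $Q\ge0$ and when $\nu=2$, $Q\ge0.7$.
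\end{proof}

Summing the lemma over the atoms gives the main result of the section.

\begin{theorem}[Monotonicity of the Maximum of Random Walks]
\label{thm:monotone}
For any $n\ge1$ and any $d\ge2$,
\begin{equation}
\label{eq:step}
M_d(Z^{(n+1)})\ge\left(1+\frac1{2n}\right)M_d(Z^{(n)}) \; ,
\end{equation}
with equality for $d=2,3$. Consequently, $M_d(Z^{(n)})/\sqrt n$ is strictly increasing in $n$, and \eqref{eq:equal} holds.
\end{theorem}

\begin{proof}
For $0\le k\le n+1$, let $v_k=2\Pr[Z^{(n)}\le n-2k]-1$ and $x_k=2^{1-n}\binom{n-1}{k-1}$. Then $x_0=x_{n+1}=0$ and
$$
v_0=1,\qquad v_{n+1-k}=-v_k,\qquad v_k-v_{k+1}=x_k+x_{k+1},\qquad\frac{x_k}{x_k+x_{k+1}}=\frac kn \; .
$$
For a polynomial $g$, let
$$
\Lambda_n(g)=\sum_{k=0}^n(n-2k)\,(g(v_k)-g(v_{k+1}))=n\,(g(1)+g(-1))-2\sum_{k=1}^ng(v_k) \; .
$$
If $g(v)=(\frac{1+v}2)^d$, then $\Lambda_n(g)=M_d(Z^{(n)})$. The interior points for length $n+1$ are the midpoints of consecutive points for length $n$. So the second formula for $\Lambda_n$ gives
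$$
\Lambda_{n+1}(g)-\Lambda_n(g)=\sum_{k=0}^n\left[g(v_k)+g(v_{k+1})-2g\left(\frac{v_k+v_{k+1}}2\right)\right] .
$$
Together with the first formula, this yields
$$
2\Lambda_{n+1}(g)-\left(2+\frac1n\right)\Lambda_n(g)=\sum_{k=0}^nT_k,\qquad\text{where } T_k=T(v_{k+1},x_k,x_{k+1}) \; .
$$
The coefficients of $(\frac{1+v}2)^d$ are non-negative, so we may treat each $g(v)=v^j$ separately. By symmetry, $T_{n-k}=(-1)^jT_k$. The sum vanishes for odd $j$ and for $j=0$. It also vanishes for $j=2$, where $T_k=2v_kx_k-2v_{k+1}x_{k+1}$. This gives equality for $d=2,3$.

Let $j\ge4$ be even and let $K=\lceil n/2\rceil$. For $k<K$ we have $v_{k+1}\ge0$ and $x_k\le x_{k+1}$. Lemma~\ref{lem:atom} and $H(v_0,0)=0$ give
$$
\sum_{k<K}T_k\ge-H(v_K,x_K)_+ \; .
$$
If $n$ is odd, the full sum is twice the left side. Moreover $v_K=0$, so $H(v_K,x_K)=-c_jx_K^j\le0$. If $n$ is even, the full sum is twice the left side plus $T_K$. In this case $v_K=x_K=-v_{K+1}$, so $T_K=4v_K^j$, while
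$$
H(v_K,x_K)=\left(4(3/2)^j-2^j-3\right)v_K^j\le2v_K^j \; .
$$
In both cases the full sum is non-negative, which proves \eqref{eq:step}.

Strict monotonicity follows from $1+\frac1{2n}>\sqrt{1+1/n}$. The numbers $\tau_n=\Gamma(n+\frac12)/\Gamma(n)$ satisfy $\tau_{n+1}=(1+\frac1{2n})\tau_n$, and $\tau_n/\sqrt n$ increases strictly to $1$. Hence $M_d(Z^{(n)})/\tau_n$ is non-decreasing, and its limit is $\gamma_d$ by \eqref{eq:clt}.
\end{proof}

\section{Random Walks with Unequal Steps}
\label{sec:unequal}

Now let $S=\sum_ta_tY_t$ with $\sum_ta_t^2=1$. To prove \eqref{eq:large}, we linearize $M_d$ at the Gaussian and then solve Stein's equation twice. The first solution expresses the error exactly, and the second determines its sign.

Let $V$ have density $\frac34(1-v^2)$ on $[-1,1]$, independently of the signs, and let $W_t=S-a_tY_t+a_tV$. The identity below is a form of the zero-bias coupling of \citet{GR}.

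\begin{lemma}[Stein Identity for Random Walks]
\label{lem:stein}
For any smooth $h:\R\to\R$,
$$
\Exp[h'(S)-Sh(S)]=\frac13\sum_{t=1}^na_t^4\Exp[h'''(W_t)] \; .
$$
If $h'\ge0$ and $h'''\ge0$, then also $\Exp[h'(W_t)-W_th(W_t)]\ge0$ for every $t$.
\end{lemma}

\begin{proof}
For a uniform sign $Y$ and real $a,y$, two integrations by parts give
$$
\Exp[a^2h'(y+aY)-aYh(y+aY)]=\frac{a^4}3\Exp[h'''(y+aV)] \; .
$$
Apply this to each step of $S$, conditionally on the other steps, and add up. This proves the identity.

If $h'''\ge0$, the same formula gives $\Exp[a_uY_uh(W_t)]\le a_u^2\Exp[h'(W_t)]$ for $u\ne t$. If $h'\ge0$, integration by parts in $V$ gives $\Exp[a_tVh(W_t)]=a_t^2\Exp[\frac{1-V^2}4h'(W_t)]\le a_t^2\Exp[h'(W_t)]$. The sum of these inequalities is the second claim.
\end{proof}

We write down the two solutions explicitly. Let $\phi$ and $\Phi$ be the density and the distribution function of $X$, and let $\tail=1-\Phi$. Define
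$$
L(x)=\Exp[(X-x)_+]=\phi(x)-x\tail(x),\qquad J_i(x)=\int_0^\infty t^ie^{xt-t^2/2}\,dt \; .
$$
Then $J_0=\Phi/\phi$, $J_1=xJ_0+1$ and $J_i'=J_{i+1}$. For $i\ge1$ we have $J_{i+1}=xJ_i+iJ_{i-1}$ and $\phi(x)J_i(x)=\Exp[(x+X)_+^i]$. Being Laplace transforms, the $J_i$ are log-convex. With $\rho=(\Phi^{d-1})'$, let
\begin{gather*}
A(x)=\int_x^\infty L(v)\rho(v)\,dv,\qquad B(x)=\int_{-\infty}^xL(-v)\rho(v)\,dv,\qquad C(x)=\int_{-\infty}^x(v^2-1)\phi(v)\rho(v)\,dv,\\
U_i(x)=J_i(x)A(x)-(-1)^iJ_i(-x)B(x) \; .
\end{gather*}
Then $U_i'=U_{i+1}-P_i\rho$, where $P_i(x)=J_i(x)L(x)+(-1)^iJ_i(-x)L(-x)$. Both $U_i$ and $P_i$ obey the three-term recurrence of the $J_i$. Since $P_0=1$ and $P_1=0$,
$$
P_2=1,\qquad P_3=x,\qquad P_4=x^2+3,\qquad P_5=x^3+7x,\qquad P_6=x^4+12x^2+15 \; .
$$
The two solutions are
$$
\eta=U_0+\Phi^{d-1}\qquad\text{and}\qquad h=\tfrac14(U_4+C/\phi) \; .
$$
Differentiation gives $\eta'=U_1$, $\eta'''=U_3-\rho$, and
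\begin{align}
h'&=\tfrac14\left(U_5+xC/\phi\right)-\rho \; ,\notag\\
h''&=\tfrac14\left(U_6+(x^2+1)C/\phi\right)-2x\rho-\rho' \; ,\notag\\
h'''&=\tfrac14\left(U_7+(x^3+3x)C/\phi\right)-(3x^2+6)\rho-2x\rho'-\rho'' \; .\label{eq:third}
\end{align}
The size of $d$ enters only through the next lemma. It is proved in Appendix~\ref{sec:convexity} from bounds on Mills' ratio.

\begin{lemma}[Convexity]
\label{lem:convex}
If $d\ge1000$, then $h'''\ge0$ on $\R$.
\end{lemma}

\begin{theorem}[Gaussian Upper Bound for Many Walks]
\label{thm:large}
For any $d\ge1000$ and any step sizes, $M_d(S)\le\gamma_d$.
\end{theorem}

\begin{proof}
Let $F$ be the distribution function of $S$, and let $f(x)=\int_{-\infty}^x\Phi^{d-1}=\int(x-v)_+\rho(v)\,dv$. By convexity of $u\mapsto u^d$ and integration by parts,
$$
\gamma_d-M_d(S)=\int_\R(F^d-\Phi^d)\ge d\int_\R\Phi^{d-1}(F-\Phi)=d\,\left(\Exp[f(X)]-\Exp[f(S)]\right) .
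$$
We have $\eta'-x\eta=A+B-x\Phi^{d-1}$. Since $L(-x)-L(x)=x$, this function has derivative $-\Phi^{d-1}$. Its limit at $-\infty$ is $\int L\rho=\Exp[f(X)]$. Using also $U_5-xU_4=4U_3$, we obtain the two Stein equations
$$
\eta'-x\eta=\Exp[f(X)]-f,\qquad h'-xh=\eta''' \; .
$$
The identity of Lemma~\ref{lem:stein}, applied to $\eta$, now gives
$$
\Exp[f(X)]-\Exp[f(S)]=\frac13\sum_{t=1}^na_t^4\Exp[h'(W_t)-W_th(W_t)] \; .
$$
For $x\le-1$, both $B(x)$ and $|C(x)|$ are at most $(x^2+1)\phi(x)\Phi(x)^{d-1}$. Hence $h'(x)\to0$ as $x\to-\infty$. By Lemma~\ref{lem:convex}, $h'$ is convex, so $h'\ge0$. The second part of Lemma~\ref{lem:stein} shows that every summand is non-negative.
\end{proof}

The bound is the best possible by \eqref{eq:clt}. Some condition on $d$ is necessary.

\begin{theorem}[Failure for Few Walks]
\label{thm:small}
If $2\le d\le6$, there are step sizes with $M_d(S)>\gamma_d$.
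\end{theorem}

\begin{proof}
Take one step of size $a$ and $n-1$ equal steps. As $n\to\infty$, $M_d(S)$ tends to $M_d(S_a)$, where $S_a=aY_1+\sqrt{1-a^2}X$. By Taylor's formula in $a$, the distribution function of $S_a$ is $\Phi-\frac{a^4}{12}\phi'''+O(a^6e^{-x^2/4})$. After an integration by parts,
\begin{equation}
\label{eq:perturb}
M_d(S_a)-\gamma_d=-\frac{d(d-1)a^4}{12}\int_\R(x^2-1)\phi^2\Phi^{d-2}\,dx+O(a^6) \; .
\end{equation}
Let $\xi\sim N(0,\frac12)$, $\theta=2\Phi(\xi)-1$ and $e_j=\Exp[(\xi^2-1)\theta^j]$. The integral is a positive multiple of $\sum_{j\text{ even}}\binom{d-2}je_j$. We have $e_0=-\frac12$, and $x^2-1\le x^4/4$ gives $e_4\le\frac3{16}$.

If $\xi$ has variance $\tau$ instead, the arcsine formula gives $\Exp[\theta^2]=\frac2\pi\arcsin\frac\tau{1+\tau}$. Differentiating the density gives $\Exp[\xi^2\theta^2]=(\tau+2\tau^2\partial_\tau)\Exp[\theta^2]$. Hence
$$
e_2=\frac{\sqrt2}{3\pi}-\frac1\pi\arcsin\frac13=0.0418\ldots
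$$
For $d\le6$ the sum is at most $-\frac12+6e_2+\frac3{16}<0$. So \eqref{eq:perturb} is positive for small $a$.
\end{proof}

This construction stops working exactly at $d=7$. Indeed, $e_j\ge(2\Phi(1)-1)^{j-2}e_2$ for even $j\ge2$, so for $d\ge7$ the sum is at least $-\frac12+(10+5\cdot0.466)e_2>0$. This is the reason for our conjecture.

Theorem~\ref{thm:large} leaves only finitely many values of $d$, which lets us find the largest possible excess.

\begin{theorem}[Optimal Universal Constant]
\label{thm:universal}
For any $d\ge2$ and any step sizes, $M_d(S)\le\sqrt{\pi/3}\,\gamma_d$. The constant $\sqrt{\pi/3}=1.02332\ldots$ is optimal for $d=2$ and $d=3$.
\end{theorem}

\begin{proof}
Let $q$ be the quantile function of $S$, so that $M_d(S)=d\int_0^1q(v)v^{d-1}dv$. By symmetry we may replace $v^{d-1}$ with $\frac12(v^{d-1}-(1-v)^{d-1})$. The Cauchy--Schwarz inequality then gives the bound of \citet{Moriguti},
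$$
M_d(S)\le d\sqrt{\frac{1-\binom{2d-2}{d-1}^{-1}}{2(2d-1)}} \; .
$$
For $d=2,3$ the right side equals $1/\sqrt3$ and $\sqrt3/2$, while $\gamma_2=1/\sqrt\pi$ and $\gamma_3=3/(2\sqrt\pi)$. Both ratios are $\sqrt{\pi/3}$. They are approached when $a_t$ is proportional to $2^{-t}$ and $n\to\infty$, because $S$ then tends to the uniform distribution on $[-\sqrt3,\sqrt3]$.

For larger $d$ we take $\gamma_d$ from the table of the mean range $2\gamma_d$ in \citet{Tippett}. For $d=4,5,6,7$ the bound above is at most $1.042$, $1.171$, $1.277$, $1.373$, while $\gamma_d$ is at least $1.029$, $1.162$, $1.267$, $1.352$. All four ratios are below $1.02$.

For $8\le d\le1000$ and any $u\ge0$, we use $q\le u+(q-u)_+$, H\"older's inequality and \eqref{eq:eaton}. They give
$$
M_d(S)\le b_u(d):=u+d\left(\frac2{3d-1}\right)^{2/3}\left((u^2+2)\phi(u)-(u^3+3u)\tail(u)\right)^{1/3} .
$$
The function $b_u(d)$ is convex in $\ln d$, because $\ln(3d-1)$ is concave in $\ln d$.

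On the other hand, $\gamma_d$ is concave in $\ln d$. The function $-\ln\Phi(x)=\int_x^\infty1/J_0$ is the tail integral of a log-concave function, so it is log-concave. Thus the inverse $\chi$ of $-\ln(-\ln\Phi)$ is concave. The maximum of $d$ standard Gaussians is distributed as $\chi(\ln d+\zeta)$ for a standard Gumbel variable $\zeta$, and concavity follows.

It therefore suffices to check $b_u(d)\le1.0233\,\gamma_d$ at the endpoints of the following intervals. The values of $b_u$ are rounded up, and those of $\gamma_d$ are rounded down.
\begin{center}
\begin{tabular}{cc|cc|cc}
$[d_1,d_2]$&$u$&$b_u(d_1)$&$\gamma_{d_1}$&$b_u(d_2)$&$\gamma_{d_2}$\\ \hline
$[8,15]$&$0$&$1.4564$&$1.4235$&$1.773$&$1.735$\\
$[15,30]$&$0.5$&$1.766$&$1.735$&$2.083$&$2.042$\\
$[30,60]$&$1$&$2.076$&$2.042$&$2.351$&$2.319$\\
$[60,200]$&$1.5$&$2.370$&$2.319$&$2.795$&$2.746$\\
$[200,1000]$&$2.1$&$2.807$&$2.746$&$3.307$&$3.241$
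\end{tabular}
\end{center}
Theorem~\ref{thm:large} covers $d\ge1000$.
\end{proof}

\section{Learning with Expert Advice}
\label{sec:experts}

In each of $n$ rounds, a learner selects one of $d$ experts and then sees the losses $\ell_{t,i}\in[0,1]$ of all of them. Let $\Regret^{(d)}(n)$ be the learner's expected total loss minus the total loss of the best expert. The standard lower bound draws all losses as independent fair bits. On average over these losses, every learner has regret exactly $\frac12M_d(Z^{(n)})$; see \citet[Theorem~3.7]{CBL} and \citet{OP}.

By Theorem~\ref{thm:monotone}, this quantity stays below its asymptotic value $\frac12\gamma_d\sqrt n$. The same theorem transfers a lower bound at one horizon to all longer horizons, with no error term.

\begin{corollary}
Let $d\ge2$ and $n\ge m\ge1$. Every learner has a sequence of losses in $\{0,1\}$ on which
$$
\Regret^{(d)}(n)\ge\frac{M_d(Z^{(m)})}{2\sqrt m}\,\sqrt n \; .
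$$
The coefficient of $\sqrt n$ increases to $\gamma_d/2$ as $m\to\infty$. For $m=\lfloor\log_2d\rfloor$ it is at least $\frac{m-1}{2\sqrt m}$.
\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:monotone}. For the last, note that $\Pr[Z^{(m)}\ge m-2k]\ge(1+km)2^{-m}$ for $0\le k<m$. Since $d\ge2^m$,
\[
m-M_d(Z^{(m)})=2\sum_{k=0}^{m-1}\Pr[Z^{(m)}<m-2k]^d\le2\sum_{k=0}^{m-1}e^{-1-km}\le1 \; . \qedhere
\]
\end{proof}

\appendix

\section{Convexity Estimate}
\label{sec:convexity}

Let $R=\tail/\phi$ be Mills' ratio, and write $z=x^2$. We use the following facts for $x>0$.
\begin{itemize}
\item The function $xR(x)=\int_0^\infty e^{-t-t^2/(2z)}dt$ is increasing.
\item The derivative $(1/R)'=(1-xR)/R^2$ is increasing and lies in $(0,1)$ \citep{Sampford}. In particular, $1/R(x)\le x+1$.
\item The inequalities $J_3(-x)\ge0$ and $J_5(-x)\ge0$ say that $xR\le\frac{z+2}{z+3}$ and $1-xR\ge\frac{z+7}{z^2+10z+15}$.
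\item $R(2)=0.42136\ldots$, $R(2.5)=0.35426\ldots$, $\tail(2)=0.02275\ldots$ and $\tail(2.5)=0.006209\ldots$
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Put $k=d-2\ge998$, $s=k\phi/\Phi$ and $\sigma=sR=k\tail/\Phi$. Then $\rho'=(s-x)\rho$ and $s'=-xs-s^2/k$. Substituting in \eqref{eq:third} and using $U_7\ge J_7A$, we get
\begin{equation}
\label{eq:reduce}
h'''\ge\frac{J_7A}4+\frac{(x^3+3x)C}{4\phi}-(s^2-xs+2x^2+5)\,\rho \; .
\end{equation}

First let $x\ge2$. Then $C(x)\ge0$. Indeed, the negative part of $(v^2-1)\phi^2\Phi^k$ has integral at most $\Phi(1)^k$. The integral over $[1.5,2]$ is at least $0.001\,\Phi(1.5)^k$, and $\Phi(1.5)>1.1\,\Phi(1)$. So it suffices to show
\begin{equation}
\label{eq:goal}
\frac{R^2J_7A}{4\rho}\ge\sigma^2-xR\sigma+(2z+5)R^2 \; .
\end{equation}
The last term is at most $2+\frac{z^2+10z+20}{z(z+3)^2}$, which decreases in $z$. It is below $2.4$ for $x\ge2$ and below $2.23$ for $x\ge2.5$.

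To bound the left side, take any $\beta\ge R(x)^2/(1-xR(x))$. By the second fact, $L/\tail^{\,\beta}$ is non-decreasing on $[x,\infty)$. The substitution $t=1-\tail(v)/\tail(x)$ in the integral defining $A$ gives $A/\rho\ge RL\,I(\sigma)$, where
$$
I(\sigma)=\int_0^1(1-t)^\beta\left(1+\frac{t\sigma}k\right)^kdt=\sum_{i=0}^k\frac{\sigma^i\prod_{0\le l<i}(1-l/k)}{(\beta+1)(\beta+2)\cdots(\beta+i+1)} \; .
$$
The coefficients increase with $k$, so we may evaluate them at $k=998$. We also have $\phi J_7\ge\Exp[(x+X)^7]=x(z^3+21z^2+105z+105)$ and $L/\phi=1-xR$. The third fact now yields
\begin{equation}
\label{eq:lower}
\frac{R^2J_7A}{4\rho}\ge\frac{(xR)^3}4\left(z+18+\frac{57}z-\frac{120}{z(z^2+10z+15)}\right)I(\sigma)\ge8.15\,(xR)^3I(\sigma) \; ,
\end{equation}
where we used $z+57/z\ge2\sqrt{57}$ and $z\ge4$.

\emph{Case $x\ge2.5$.} Here $xR\ge0.885$, and we may take $\beta=1.1$. The right side of \eqref{eq:lower} is at least
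$$
2.68+0.866\sigma+0.211\sigma^2+0.0413\sigma^3+0.00675\sigma^4+0.00094\sigma^5+0.00011\sigma^6 \; .
$$
The right side of \eqref{eq:goal} is at most $\sigma^2-0.88\sigma+2.23$. So we need
$$
\psi(\sigma):=\frac{0.45}{\sigma^2}+\frac{1.746}\sigma+0.0413\sigma+0.00675\sigma^2+0.00094\sigma^3+0.00011\sigma^4\ge0.789 \; .
$$
The function $\psi$ is convex, with $\psi(3.7)>0.818$ and $0<\psi'(3.7)<0.007$. Its tangent at $3.7$ shows that $\psi>0.792$ on $(0,\infty)$.

\emph{Case $2\le x\le2.5$.} Here $xR\ge0.842$ and $\sigma\ge6.2$, and we may take $\beta=1.13$. The right side of \eqref{eq:goal} is at most $\sigma^2$. The terms $2\le i\le7$ give $I(\sigma)\ge0.21\sigma^2$. Thus \eqref{eq:lower} is at least $4.86\cdot0.21\,\sigma^2>\sigma^2$.

At $x=2$ we record a stronger bound. There $\sigma\ge23$, and the term $i=11$ alone gives $I(\sigma)\ge200\sigma^2$. Since $s\ge0.055k$,
\begin{equation}
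\label{eq:two}
\frac{J_7(2)A(2)}{4\rho(2)}\ge970\,s(2)^2\ge2k^2 \; .
\end{equation}

\emph{Case $x\le2$.} The function $s$ is decreasing, so $\rho'/\rho=s-x\ge50$ on this range. In particular $\rho$ is increasing, and
$$
|C(x)|\le\rho(x)\int_{-\infty}^x(v^2+1)\phi(v)\,dv=\rho\,(2\Phi-x\phi)\le(37+|x|)\,\rho\,\phi \; .
$$
Put $y=3-x\ge1$. Then $|x|\le2y$, and $s\le ky$ by the second fact and the monotonicity of $s$. Hence \eqref{eq:reduce} gives
$$
h'''\ge\frac{J_7A}4-(137+k^2+2k+13)\,y^4\rho\ge\frac{J_7A}4-2k^2y^4\rho \; .
$$
By log-convexity and the recurrence, $J_7'/J_7\le J_8(2)/J_7(2)=2+7J_6(2)/J_7(2)\le5.5$. Since $A$ is decreasing, the logarithmic derivative of $J_7A/(4y^4\rho)$ is at most $5.5+4-50<0$. This ratio is therefore at least its value at $x=2$, which is at least $2k^2$ by \eqref{eq:two}.
\end{proof}

\end{document}
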